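# Survival Time of Networked Control Systems Using Send-on-Delta Timing Under Payload Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered dynamic watermarking can report forged packets, but a report does not keep an unstable plant safe. This paper studies how long any defence can keep it safe when the send-on-delta trigger is fixed and the attacker controls all payloads but no packet times. The plant is linear, unstable and observable. It starts from a known state, and Gaussian noise of level $\sigma$ excites all its modes and outputs.

Firstly, upper bounds on the mean survival time are proved for every watermark, detector and controller. Secondly, a controller is designed that discards the payloads and questions the trigger through the actuator. Thirdly, the bounds are matched as $\sigma\to0$ for controllable non-resonant plants with $CB$ of full row rank, given a large enough safe region and battery reserve. If the plant entropy exceeds the timing capacity allowed by the packet budget, the optimum is $\Theta(\ln(1/\sigma))$. Below that capacity, it is $\Theta(\sigma^{-2})$ if 1 is a plant eigenvalue and $\exp\Theta(\sigma^{-2})$ otherwise. Finally, the order $\sigma^{-2}$ is proved for the inverted pendulum model of Du et al. with a large enough safe region.

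## I. Introduction

Wireless networked control systems (NCSs) face two difficulties at once: packets can be forged, and each packet drains a battery. Dynamic watermarking addresses the first [2]–[5], and event-triggered communication addresses the second.

Du, Zhang, Li, Fei and Zhou [1] combined the two in the event-triggered dynamic watermarking (ETDW) scheme. They bound the power of undetected generalized replay attacks (GRAs) and give finite sample tests. In their experiment the attack is detected, yet the pendulum still leaves its safe region [1, Fig. 6]. Standard ways to keep operating under attack use a protected second sensor [5] or enough uncorrupted sensors [6]. Neither is available here.

The attack model of [1] does leave one signal intact. The false data are multiplied by the triggering signal, so the attacker changes the contents of packets but not their times.

Timing is known to carry useful information [10]–[12]. Data-rate theorems give the exact requirements for stabilization [7], [8]. Pearson, Hespanha and Liberzon [9] found the exact requirement when silence is free and transmissions are costly, and their event-based encoder meets it within a constant factor. In these works the sensor is designed as an encoder, or it delivers trustworthy payload bits.

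The sensor of [1] does neither. It has no plant model and no adjustable threshold. Its timing reveals only whether the output has moved by a fixed distance, in an unknown direction, from a reference value that the controller never received.

Three questions arise.

1. What limits the survival time, however much the watermark, detector and controller are improved?
2. Can the unchanged trigger serve as an optimal timing encoder?
3. What is lost because the trigger sees only differences?

**Table I. Closest results.**

| Refs. | Goal | Sensor | Reliable data | Plant |
|---|---|---|---|---|
| [1] | Detection | Send-on-delta | Timing | Vector, noisy |
| [7], [8] | Moment stability | Designed encoder | Symbols | Vector, noisy |
| [9] | Boundedness | Designed encoder | Symbols and silence | Vector, noise-free |
| [12] | Convergence | Designed encoder | Delayed timing | Scalar, noise-free |
| Here | Survival time | Send-on-delta | Timing | Vector, noisy |

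The contributions are as follows.

1. Under Assumption 1, exponential, quadratic and logarithmic upper bounds are proved for all defences. In particular, no defence keeps the mean state norm bounded under attack.
2. Under Assumptions 1 and 2, with $CB$ of full row rank, the entropy threshold of [9] is attained for small-noise survival. The controller does all the coding.
3. In the same setting, with a large safe region and reserve, an eigenvalue at 1 lowers the optimal survival time from exponential to exactly quadratic order in $1/\sigma$.

To my knowledge, survival under this attack model has not been characterized before. Several ingredients are borrowed. Counting timing sequences is the usual data-rate converse [8], [9], and escape by one large disturbance underlies the impossibility result for static quantizers in [7]. Input design for threshold sensors appears in [13], volume cutting along prescribed directions in [14], enumerative coding in [15], and zooming with magnitude tests in [8], [16]. Random dithering is classical.

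Section II states the model and the upper bounds. Section III gives the controller, Section IV treats the pendulum, and Section V concludes. Proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(A)$ is the spectral radius. The plant entropy is $H_A=\sum_i\ln\max\{1,|\lambda_i(A)|\}$. Put $H(p)=-p\ln p-(1-p)\ln(1-p)$ and $\bar H(r)=H(\min\{r,1/2\})$. The orthogonal projection onto $\mathcal U=\ker(A-I)$ is $\Pi$. Positive constants $c,c'$ may change between lines and never depend on the parameters $\sigma,\delta,R$ below.

## II. Problem Formulation

### A. Send-on-Delta NCSs Under Payload Attacks

Consider the plant of [1] with a noise level $\sigma>0$:

$$x(k+1)=Ax(k)+Bu(k)+\sigma w(k),\qquad y(k)=Cx(k)+\sigma v(k).\tag{1}$$

Here $x(k)\in\mathbb R^n$, $y(k)\in\mathbb R^{n_y}$ and $x(0)=0$. The input is unconstrained. The noises $w(k)\sim\mathcal N(0,\mathcal E_w)$ and $v(k)\sim\mathcal N(0,\mathcal E_v)$ are all independent.

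A packet is sent at time 0. For $k\ge1$, let $\tau_k<k$ be the latest transmission time. A packet is sent at $k$ exactly when $\gamma(k)=1$, where

$$\gamma(k)=\mathbf 1\big[\|y(k)-y(\tau_k)\|^2>\delta\big].\tag{2}$$

A *payload attack* causally replaces packet contents, but does not insert, drop or delay packets. A *defence* consists of any payload watermark or cipher, any detector, and any causal controller, all possibly randomized. It leaves (2) unchanged. The input $u(k)$ may use everything received up to time $k$.

**Definition 1.** Fix a safe radius $R$, a packet rate $r\in(0,1]$ and a reserve $b\ge0$. The *survival time* and its optimal mean are

$$T=\inf\Big\{k\ge1:\ \|x(k)\|>R\ \text{ or }\ \sum_{j=1}^k\gamma(j)>b+rk\Big\},\qquad \mathcal L=\sup_{\text{defence}}\ \inf_{\text{attack}}\ \mathbb E[T].$$

Taking $r=1$ removes the battery constraint.

A *timing controller* uses only $\gamma$ and private randomness, so payload attacks do not affect it. Conversely, the GRA of [1] with $s=-1$, $x_a=0$ and $v_a=0$ sets every payload to zero, which turns every defence into a timing controller. Hence $\mathcal L$ is the supremum of $\mathbb E[T]$ over timing controllers.

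**Remark 1.** The formulas of [1] define a network signal at silent times too. As in the description given there, we take nothing to be delivered at those times.

**Assumption 1.** $\rho(A)>1$, $(A,C)$ is observable, $(A,\mathcal E_w^{1/2})$ is controllable, and $\mathcal E_v>0$.

**Assumption 2.** $(A,B)$ is controllable and $\operatorname{rank}C=n_y$. Moreover, $A$ is *non-resonant*: it is invertible, and no quotient of two distinct elements of $\operatorname{spec}(A)\cup\{1\}$ is a root of unity.

### B. Limitations of Every Defence

**Theorem 1.** Under Assumption 1, the following hold for all $\delta,\sigma>0$ and $R\ge2\sigma$. The constant $c$ depends only on the plant, and in iii) also on $r$ and $b$.

i) $\mathcal L\le c\ln(R/\sigma)\,e^{c\delta/\sigma^2}$.

ii) If $1\in\operatorname{spec}(A)$, then $\mathcal L\le cR^2/\sigma^2$.

iii) If $H_A>\bar H(r)$, or if (2) is replaced by time-triggered transmission, then $\mathcal L\le c\ln(R/\sigma)$.

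iv) If $CB=\dots=CA^{d-2}B=0$ for some $d\ge2$, and $A$ has a real eigenvalue $\lambda$ with $|\lambda|^d>d^2+d+1$, then $\mathcal L\le c\ln(R/\sigma)$.

*Proof:* See Appendix A. ∎

**Remark 2.** If a timing controller had $\sup_k\mathbb E\|x(k)\|<\infty$, Markov's inequality and a union bound would give $\mathbb E[T]\ge cR$ for $r=1$ and large $R$. This contradicts i). Thus no defence retains under attack the boundedness discussed in [1, Remark 2].

**Remark 3.** Part ii) comes from an interaction between two modes. The unstable mode forces packets at a positive rate. Each packet resets the sensor's reference and hides the overshoot for good. Along $\mathcal U$, these overshoots accumulate like a random walk.

## III. A Timing Controller for the Unchanged Trigger

Assumptions 1 and 2 hold in this section. Dividing all signals by $\sqrt\delta$, we take $\delta=1$ during the design. Two cases are treated.

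- **Case (a):** $\operatorname{rank}CB=n_y$ and $H_A<\bar H(r)$. Put $m=1$, and choose $r'<\min\{r,1/2\}$ with $H(r')>H_A$.
- **Case (b):** $r=1$ and $(n+2)H_A<\ln2$. Put $m=n+2$ and $r'=1/2$.

### A. Design of the Controller

#### 1) Probing the trigger

Time is divided into blocks of a fixed length $\ell$. Within a block we use local time $0,\dots,\ell$ and run the model $\hat x(k+1)=A\hat x(k)+Bu(k)$. Put

$$e=x(0)-\hat x(0),\qquad\theta=(I-\Pi)e,\qquad D_g=C(I-A^{-g}).$$

For $1\le k\le\ell$ and $1\le\tau<k$,

$$x(k)=\hat x(k)+\Pi e+A^k\theta+\tilde w(k),\tag{3}$$

$$y(k)-y(\tau)=C\big(\hat x(k)-\hat x(\tau)\big)+\Delta(k,\tau),\qquad \Delta(k,\tau)=D_{k-\tau}A^k\theta+\tilde v(k,\tau).\tag{4}$$

The terms $\tilde w,\tilde v$ are linear in the block's noise $w(0),\dots,w(\ell-1),v(1),\dots,v(\ell)$ and do not depend on the inputs. Let $\omega$ be the largest of their norms.

A *probe* at time $k$, with unit direction $\nu$ and threshold $|t|\le1/2$, arranges that

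$$C\big(\hat x(k)-\hat x(\tau_k)\big)=(1-t)\nu.$$

**Lemma 1.** Suppose that all $\|\Delta(k,\tau)\|\le1/4$.

i) A probe gives $\gamma(k)=\mathbf 1[t<\nu^T\Delta+\chi]$, where $\Delta=\Delta(k,\tau_k)$ and $0\le\chi\le\|\Delta\|^2$. The value of $\chi$ does not depend on $t$ or on the sign of $\nu$.

ii) From any model state, any probe can be made in $n+2$ steps with $\tau_k=k-1$. The last three model states are bounded by a constant, and the earlier ones by $c(1+\|\hat x_{\rm start}\|)$. We call this a *slow probe*.

iii) Let a *sweep* consist of $n$ consecutive slow probes along each coordinate vector $\nu$ of $\mathbb R^{n_y}$. The functionals $\theta\mapsto\nu^TD_1A^k\theta$ of a sweep have common kernel $\mathcal U$.

*Proof:* See Appendix B. ∎

#### 2) Searching with few packets

The reference time depends on earlier outcomes, so the controller cannot freely choose which functional it tests. The following game captures this.

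A vector $\vartheta\in\mathbb R^n$ is hidden. At each step $i\ge1$, an arbitrary *age* $g_i\in\{1,\dots,G\}$ is announced. Steps divisible by $G$ are *closed*. At any other step, the player may choose a coordinate vector $\nu$ and a number $t$, and ask whether $\nu^TD_{g_i}A^{mi}\vartheta>t$. Answers are *$\eta$-accurate* if they are correct whenever the two sides differ by more than $\eta$.

**Lemma 2.** For every sufficiently large $G$ there is $c_0\ge1$ with the following property. For each $\eta\in(0,1]$ there are a deterministic strategy and an integer $N_\eta$ such that:

i) Whatever the answers, at most $r'N+c_0$ of the first $N$ steps have the answer "yes".

ii) If $\|\vartheta\|\le1$ and the answers are $\eta$-accurate, the player's estimate $\hat\vartheta_N$ satisfies
$$\|(I-\Pi)(A^{mN}\vartheta-\hat\vartheta_N)\|\le c_0\eta\qquad\text{for all }N\ge N_\eta.$$

*Proof:* See Appendix C. ∎

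Fix such a $G$, with $r'+1/G<r$.

#### 3) One block

The controller stores a scale $\alpha\ge\alpha_0$, where $\alpha_0>0$ is chosen later. Initially $\alpha=\alpha_0$ and $\hat x=0$. A block consists of three sweeps, taking $k_0=3nn_y(n+2)$ steps, followed by a search.

*Step 1: magnitude test.* Let $f_i$ and $f_j'$ be the functionals of the first two sweeps. By Lemma 1 iii), $-\sum_if_i=\sum_j\mu_jf_j'$ for some $\mu_j$. Reverse the probes with $\mu_j<0$, so that all $\mu_j\ge0$.

Let $\psi$ be the maximum of all these functionals. If $\psi(\theta)\le0$, then every $f_i(\theta)=0$, so $\theta\in\mathcal U$. By compactness, there are $a_1,a_2>0$ with

$$a_1\|\theta\|\le\psi(\theta)\le a_2\|\theta\|\qquad(\theta\perp\mathcal U).\tag{5}$$

Run both sweeps with $t=\alpha$. The test *passes* if every probe gives $\gamma=0$. Define

$$a=\max\{2,\,4/a_1,\,2a_2\},\qquad a'=2a\|A^{k_0}\|,\qquad \eta=\frac1{16aa'c_0}.$$

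*Step 2: dithered sweep.* For each probe of the third sweep, independently draw a fair sign $\varsigma$ and a threshold $t$ with density $\varphi(t)\propto\sigma/(\sigma+|t|)^2$ on $[-1/2,1/2]$. Probe along $\varsigma\nu$ and record

$$Y=\varsigma\,\big(\gamma-\mathbf 1[t<0]\big)/\varphi(t).$$

Fix a linear map that recovers $\theta\perp\mathcal U$ from the values of this sweep's functionals. Apply it to the recorded values and call the result $\theta^*$.

*Step 3: search.* Fix $N\ge N_\eta$ with $k_0+c_0+(r'+1/G)N\le rN$, and set $\ell=k_0+mN$. Play $N$ steps of the game for $\vartheta=A^{k_0}\theta/(a'\alpha)$. A question with threshold $t$ becomes a probe with threshold $a'\alpha t$.

In case (a), $u(k-1)$ can assign $C\hat x(k)$ freely, and the age is $k-\tau_k$. At closed steps, make $\|C(\hat x(k)-\hat x(\tau_k))\|=2$. This forces a packet and keeps the ages at open steps at most $G$. At other steps without a question, make this difference zero.

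In case (b), every step is a slow probe of age 1. If no question is asked, the probe is arbitrary and its outcome is ignored.

In both cases, put $\hat\theta=a'\alpha\hat\vartheta_N$.

*Step 4: update.* Add $(I-\Pi)\hat\theta+\Pi A^\ell\theta^*$ to the model state. Set $\alpha^+=\max\{\alpha/4,\alpha_0\}$ after a pass, and $\alpha^+=\Lambda\alpha$ otherwise. By (3), the next block has

$$\theta^+=(I-\Pi)\big(A^\ell\theta-\hat\theta+\tilde w(\ell)\big),\qquad \Pi(e^+-e)=\Pi A^\ell(\theta-\theta^*)+\Pi\tilde w(\ell).\tag{6}$$

If a required threshold ever exceeds $1/2$ in modulus, the controller applies zero input from then on.

### B. Survival Time Analysis

Define

$$V=\alpha+M\,\mathbf 1\big[\|\theta\|>\alpha/(2a)\big]\,\|\theta\|^2/\alpha.$$

For $M\ge1$, both $\alpha$ and $\|\theta\|$ are at most $V$.

**Lemma 3.** There are $\Lambda,M\ge1$ and $\varepsilon_0,c>0$, independent of $\sigma$ and $\alpha_0$, such that the following hold whenever $V+\omega\le\varepsilon_0$.

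i) All thresholds are admissible, the block sends at most $r\ell$ packets, and $\|\hat\theta\|\le1/2$.

ii) $V^+\le V/2+\alpha_0+c\,\omega^2/\alpha_0$.

iii) $\|\theta^*\|\le c(\sigma+V+\omega)^2/\sigma$. Averaged over the dither, $\theta^*-\theta$ is a fixed linear function of the block's noise.

*Proof:* See Appendix D. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, together with case (a) or (b). There are $R_0,b_0,c>0$, depending only on the plant and $r$, with the following property. For fixed $\delta>0$, $R\ge R_0\sqrt\delta$ and $b\ge b_0$, and all sufficiently small $\sigma$:

i) If $1\notin\operatorname{spec}(A)$, then $\mathcal L\ge e^{c\delta/\sigma^2}$.

ii) If $1\in\operatorname{spec}(A)$, then $\mathcal L\ge cR^2/\sigma^2$.

*Proof:* See Appendix E. ∎

**Corollary 1.** Let Assumptions 1 and 2 hold with $\operatorname{rank}CB=n_y$. Fix $\delta$, $r$, and sufficiently large $R$ and $b$. As $\sigma\to0$,

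$$\mathcal L=\begin{cases}\Theta\big(\ln(1/\sigma)\big),&H_A>\bar H(r),\\[2pt] \Theta\big(R^2/\sigma^2\big),&H_A<\bar H(r),\ \ 1\in\operatorname{spec}(A),\\[2pt] \exp\Theta\big(\delta/\sigma^2\big),&H_A<\bar H(r),\ \ 1\notin\operatorname{spec}(A).\end{cases}$$

*Proof:* Only the first lower bound remains. With zero input, $\sum_{k\le N}\mathbb E[\|x(k)\|+\|y(k)\|]\le\sigma e^{cN}$ for $N\ge1$. Take $N=\lfloor\ln(1/\sigma)/(2c)\rfloor$. With probability tending to one, there is neither an exit nor a packet at times $1,\dots,N$. ∎

**Remark 4.** Reference [1, Remark 10] reports an experimental detection advantage for its event-triggered scheme. Corollary 1 and Theorem 1 iii) prove an advantage in survival, which can be exponential versus logarithmic. The order of the exponent grows with $\delta$ as long as $R\ge R_0\sqrt\delta$.

**Remark 5.** The condition on $CB$ cannot simply be removed. Take a minimal realization of $1/\prod_{i=1}^n(z-\lambda_i)$ with $\lambda_1>1$ and the other poles in $(0,1)$. Theorem 1 iv) applies with $d=n$ once $H_A>\ln(n^2+n+1)/n$. Hence the bound $\ln2/(n+2)$ in case (b) is optimal for general plants up to a factor $O(\ln n)$.

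## IV. Examples

### A. Networked Inverted Pendulum

The model in [1, Sec. IV] has

$$A=\begin{bmatrix}1&0&0.01&0\\0&1.0015&0&0.01\\0&0&1&0\\0&0.2945&0&1.0015\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.0002\\0.01\\0.03\end{bmatrix},\qquad C=[\,I_2\ \ 0\,],$$

with $\mathcal E_w=\operatorname{diag}(0,0,10^{-5},10^{-5})$ and $\mathcal E_v>0$.

The cart block has the double eigenvalue 1. The pendulum block has eigenvalues $1.0015\pm\sqrt{0.002945}$. All eigenvalues are positive, so $A$ is non-resonant. Each block is observable and is controllable from both the input and the noise. The two spectra are disjoint, so Assumptions 1 and 2 hold.

Since $6H_A\approx0.326<\ln2$, case (b) applies. For $r=1$ and fixed $R\ge R_0\sqrt\delta$,

$$\mathcal L=\Theta(R^2/\sigma^2)\qquad(\sigma\to0).$$

With time-triggered transmission, no defence exceeds $O(\ln(1/\sigma))$.

This is an asymptotic statement about the model. On the hardware of [1], the noise is comparable to $\sqrt\delta$, and no claim is made for that regime.

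### B. A Scalar Plant

Let $A=1.05$ and $B=C=\mathcal E_w=\mathcal E_v=1$. Then $H(0.008)<H_A<H(0.009)$. For large $R$ and $b$, a packet budget of $0.9\%$ permits exponentially long survival as $\sigma\to0$. A budget of $0.8\%$ permits only logarithmic survival.

## V. Conclusion

The payload attacks considered for ETDW leave the packet times intact. Under the assumptions of Corollary 1, these times give logarithmic, quadratic or exponential survival, and no watermark or detector changes the regime.

The boundary $H_A=\bar H(r)$, resonant plants, and the exact threshold for rank-deficient $CB$ remain open. The construction has very large constants and starts from a known state. A practical version that takes over after an alarm would need further work.

## Appendix A: Proof of Theorem 1

Fix a timing controller.

**Lemma A.1.** There is $\kappa>0$, depending only on the plant, with the following property. Let $\mathcal K\subset\{n,n+1,\dots\}$ have its elements at least $n$ apart. The noise can be realized with independent vectors $Z_k\sim\mathcal N(0,I_n)$, $k\in\mathcal K$, and an independent $\sigma$-field $\mathcal B$ containing the controller's randomness, so that

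$$y(j)=y^u(j)+y^{\mathcal B}(j)+\sigma\kappa\sum_{k\in\mathcal K,\,k\le j}CA^{j-k}Z_k,$$

$$x(j)=x^u(j)+x^{\mathcal B}(j)+\sigma\kappa\sum_{k\in\mathcal K,\,k\le j}A^{j-k}Z_k.$$

Here $x^u,y^u$ are the responses to the inputs, and $x^{\mathcal B},y^{\mathcal B}$ are $\mathcal B$-measurable. The first identity holds for all $j$. The second holds if $\mathcal K$ has no element in $(j,j+n)$.

*Proof:* Express the noises through standard normal vectors. Given $z\in\mathbb R^n$, choose process noise at times $k-n,\dots,k-1$ that steers the state from 0 to $z$. Choose measurement noise at times $k-n+1,\dots,k-1$ that cancels the intermediate outputs. By Assumption 1, these choices can be made by a linear map $z\mapsto Oz$.

Put $\kappa=1/\|O\|$. A standard normal vector has the law of $\kappa OZ_k$ plus an independent $\mathcal N(0,I-\kappa^2OO^T)$ vector. Different $k$ use disjoint noise variables. Superposition gives both identities. ∎

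For a word $\Gamma\in\{0,1\}^N$, let $x^\Gamma,y^\Gamma$ be the trajectories under the inputs that the controller would apply on observing $\Gamma$. These inputs are $\mathcal B$-measurable. Let $\tau^\Gamma_j$ be the reference times specified by $\Gamma$. By induction, $(\gamma(1),\dots,\gamma(N))=\Gamma$ if and only if

$$\mathbf 1\big[\|y^\Gamma(j)-y^\Gamma(\tau_j^\Gamma)\|^2>\delta\big]=\Gamma_j\quad\text{for all }j\le N.\tag{A.1}$$

**Part iii).** Take $\mathcal K=\{n\}$ and $N\ge n$. Let $n_+$ be the dimension of the unstable subspace. Given $\mathcal B$, the spectral projection of $x^\Gamma(N)$ onto that subspace has density at most $c\sigma^{-n_+}e^{-NH_A}$. Therefore

$$\mathbb P\big(\|x^\Gamma(N)\|\le R\big)\le c(R/\sigma)^ne^{-NH_A}.\tag{A.2}$$

At most $e^{N\bar H(r_1)}$ words have at most $r_1N$ ones. Hence

$$\mathbb P\Big(T>N,\ \sum_{j=1}^N\gamma(j)\le r_1N\Big)\le c(R/\sigma)^ne^{-N(H_A-\bar H(r_1))}.\tag{A.3}$$

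Choose $r_1>r$ with $\bar H(r_1)<H_A$. For $N\ge b/(r_1-r)$, the left side equals $\mathbb P(T>N)$. Summing the smaller of this bound and 1 over $N$ proves the claim. Under time-triggered transmission there is only one word, and (A.2) suffices.

**Part iv).** Keep $\mathcal K=\{n\}$. Let $\xi$ be a unit eigenvector for $\lambda$. Condition on $\mathcal B$ and on the part of $Z_n$ orthogonal to $\xi$, leaving only $\zeta=\xi^TZ_n$ random.

For a fixed prefix of $j$ bits, the outputs up to time $j+d$ are affine in $\zeta$, because inputs after time $j$ do not affect them. The next $d$ bits are determined by $d(d+1)/2$ possible comparisons. Each comparison is silent on an interval of $\zeta$. Thus at most $d^2+d+1$ continuations have positive probability.

For each word, $\|x^\Gamma(N)\|\le R$ has conditional probability at most $cR/(\sigma|\lambda|^N)$. So

$$\mathbb P(T>N)\le c(R/\sigma)(d^2+d+1)^{\lceil N/d\rceil}|\lambda|^{-N},$$

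and we sum as before.

**Part i).** Write $\rho=\rho(A)$. Choose an integer $W$ with $n\le W\le c\ln(R/\sigma)$ and $\sigma\kappa\rho^W\ge R$. Take $\mathcal K=\{W,3W,5W,\dots\}$.

Fix $k\in\mathcal K$, and condition on $\mathcal B$ and the earlier $Z$'s. This determines the bits before $k$. Extend them by $W+1$ ones. By (A.1), this word occurs and $\|x(k+W)\|>R$, provided that $Z_k$ avoids the sets

$$\{z:\|q_0+\sigma\kappa Cz\|\le\sqrt\delta\},\qquad\{z:\|q'+\sigma\kappa A^Wz\|\le R\},$$

$$\{z:\|q_j+\sigma\kappa CA^{j-1}(A-I)z\|\le\sqrt\delta\},\qquad 1\le j\le W.$$

The vectors $q_j,q'$ are fixed by the conditioning.

A set $\{z:\|q+Ez\|\le h\}$ lies in a slab of width $2h/\|E\|$. Testing on an eigenvector whose eigenvalue has modulus $\rho$, and using observability, gives $\|CA^{j-1}(A-I)\|\ge c\rho^j$. Hence the total width of the slabs is at most $c(1+\sqrt\delta/\sigma)$, regardless of $W$.

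A slab of width $h$ covers at most a fraction $ch/t$ of a ball of radius $t$. Thus half of the centred ball of radius $t=c'(1+\sqrt\delta/\sigma)\ge1$ is uncovered. The uncovered part has Gaussian measure at least $ce^{-t^2/2}$.

Each period of $2W$ steps therefore produces an exit with at least this conditional probability. It follows that $\mathbb E[T]\le cWe^{t^2/2}$.

**Part ii).** Choose $r_1\in(0,1/2)$ with $H(r_1)<H_A$. Put $p=r_1/(8n)$ and let $N\ge2n/r_1$.

Runs with at most $r_1N$ packets are covered by (A.3). In any other run, some residue class $\mathcal K$ modulo $n$ in $[n,N]$ contains at least $4pN$ packets. We bound the probability of surviving in this way for each class separately.

Apply Lemma A.1 to $\mathcal K$. Let $A\xi=\xi$ with $\|\xi\|=1$. Put $\zeta_k=\xi^TZ_k$, and add the orthogonal parts of the $Z_k$ to $\mathcal B$. Then

$$y^\Gamma(j)-y^\Gamma(\tau^\Gamma_j)=q_j^\Gamma+\sigma\kappa\,C\xi\sum_{k\in\mathcal K,\ \tau_j^\Gamma<k\le j}\zeta_k,$$

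where $q_j^\Gamma$ is $\mathcal B$-measurable. If $\Gamma_k=1$, then $\zeta_k$ enters only the comparison at time $k$, since all later reference times are at least $k$. The other variables in that comparison belong to silent times.

Let $\mathcal G$ be generated by $\mathcal B$, the first $N$ bits, and the $\zeta_k$ at silent times. By (A.1), the remaining $\zeta_k$ are independent given $\mathcal G$. Each is a standard normal variable conditioned on a $\mathcal G$-measurable set, namely the values that cause the packet at $k$. That set has Gaussian measure

$$p_k=\mathbb P\big(\gamma(k)=1\mid\mathcal B,\ (\zeta_j)_{j<k}\big).$$

Call $k\in\mathcal K$ *good* if $\gamma(k)=1$ and $p_k\ge p$. Given $\mathcal B$ and the earlier $\zeta_j$, a packet that is not good occurs at $k$ with probability at most $p$. By binomial domination and Chernoff's bound, there are more than $2pN$ such packets with probability at most $e^{-pN/3}$. It remains to treat runs with at least $2pN$ good times.

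Given $\mathcal G$, each good $\zeta_k$ has density at most $1/p$. We use [17, Theorem 1.2]: if independent real variables have densities at most $K$, then any linear combination with a unit coefficient vector has density at most $\sqrt2K$.

Put $J=\lceil32R^2/(p\sigma\kappa)^2\rceil$. A sum of $J$ good variables then lies in any given interval of length $2R/(\sigma\kappa)$ with conditional probability at most $1/2$.

Split the good times into consecutive groups of $J$, and condition also on all $\zeta_k$ that are not good. At the last time $k$ of a group, $\xi^Tx(k)$ equals $\sigma\kappa$ times the group's sum, plus a term determined by the conditioning and the earlier groups. So each group is survived with conditional probability at most $1/2$. Altogether,

$$\mathbb P(T>N)\le\min\{1,\,c(R/\sigma)^ne^{-c'N}\}+ne^{-pN/3}+n2^{-\lfloor2pN/J\rfloor}.$$

Summing over $N$ gives $\mathbb E[T]\le cR^2/\sigma^2$. ∎

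## Appendix B: Proof of Lemma 1

Let $p\ne0$ be an integer. By non-resonance, $\lambda\mapsto\lambda^p$ is injective on $\operatorname{spec}(A)\cup\{1\}$ and has nonzero derivative there. Hermite interpolation of its local inverses gives a polynomial $\pi$ with $\pi(A^p)=A$ and $\pi(1)=1$. Consequently:

**(F)** Every integer power of $A$ is a polynomial in $A^p$, the pair $(A^p,C)$ is observable, and $\ker(A^p-I)=\mathcal U$.

i) Let $\Delta^\perp$ be the part of $\Delta$ orthogonal to $\nu$. A packet is sent exactly when $(1-t+\nu^T\Delta)^2+\|\Delta^\perp\|^2>1$. Since $1-t+\nu^T\Delta>0$, the claim holds with $\chi=1-\sqrt{1-\|\Delta^\perp\|^2}$.

ii) Let $L_1$ and $L_2$ map $(\hat x(k-2),u(k-2),u(k-1))$ to the one-step model output increments at times $k-1$ and $k$. Controllability makes $[A-I\ \ B]$ onto. Since $C$ is onto and $A$ is invertible, both $L_1$ and $L_2$ are onto.

Suppose that $\ker L_2\subset\ker L_1$. The kernels have equal dimension, so they coincide. A zero increment is then followed by a zero increment under every input. Starting from rest, the output would stay zero under all inputs. This contradicts controllability and $C\ne0$.

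Hence there is a vector in $\ker L_2\setminus\ker L_1$. Use a right inverse of $L_2$ to obtain the second increment $(1-t)\nu$. Add a fixed large multiple of this vector, so that the first increment has norm at least 3. The required $\hat x(k-2)$ is reachable in $n$ steps, with the stated bounds.

After time $k-2$, the sensor's reference is within distance 1 of $y(k-2)$. Since $\|y(k-1)-y(k-2)\|\ge11/4$, a packet is sent at $k-1$.

iii) Suppose that the $n$ functionals belonging to $\nu$ vanish at $\theta$. The Cayley–Hamilton theorem for $A^{n+2}$ and (F) give $\nu^TD_1A^j\theta=0$ for all integers $j$. If this holds for every $\nu$, observability gives $(I-A^{-1})\theta=0$. Conversely, all the functionals vanish on $\mathcal U$. ∎

## Appendix C: Proof of Lemma 2

Put $F=A^m$. Since $mH_A<H(r')$, there are integers $Q$ and $P=\lfloor r'Q\rfloor$ with

$$\beta:=\frac1Q\Big(\ln\binom QP-1\Big)>mH_A.$$

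Let $G$ be so large that $\mu:=1-1/G-mH_A/\beta>0$. Put $h=\eta(1+\max_{g\le G}\|D_g\|)$.

**The strategy.** Play proceeds in stages. A stage starts after a step $j$ with a centre and a radius $\varrho\ge\eta$. It initializes $K$ as the ball of radius $2\varrho$ about that centre. The first stage has $j=0$, centre 0 and $\varrho=1$.

An open step $i$ is *quiet* if every row of $D_{g_i}F^{i-j}$ varies by at most $nQ^2h$ on $K$. Nothing is asked at a quiet step. Otherwise the step is *active*, and we select a row $f$ with larger variation.

Active steps, counted across stages, are grouped into rounds of $Q$. Suppose that $q$ steps remain in the round, including the present one, and that $P-p$ answers in it have been "yes".

- If $0<p<q$, choose $t$ so that $\{f>t\}$ contains the fraction $p/q$ of the volume of $K$, and ask that question.
- After "yes", replace $K$ by $K\cap\{f\ge t-h\}$. After "no", replace it by $K\cap\{f\le t+h\}$.
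- Once $p\in\{0,q\}$, ask nothing for the rest of the round.

A stage ends as soon as it contains $n$ quiet steps of the same age in an arithmetic progression with difference at most $W$. If this happens at step $i$, choose any $z'\in K$. The next stage has centre $F^{i-j}z'$ and radius $c_1\eta$. The constants $W$ and $c_1\ge1$ are fixed below, independently of $\eta$.

Every cut keeps a positive volume, so the strategy is defined for all answers. Each round has at most $P$ positive answers, which proves i).

**Accuracy at the end of a stage.** Now assume the hypotheses of ii). Suppose inductively that some $z\in F^j\vartheta+\mathcal U$ lies within $\varrho$ of the centre. Since $F$ fixes $\mathcal U$ and $D_g\mathcal U=0$, the questions of the stage concern $D_{g_i}F^{i-j}z$.

The margin $h$ ensures that, after $I$ steps of the stage,

$$K\supset z+E_I,\qquad E_I=\{x:\|F^lx\|\le\eta\ \text{ for }0\le l\le I\}.\tag{C.1}$$

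Suppose that the stage ends at step $i$ with age $g$ and difference $d$. For $x=F^{i-j}(z-z')$, quietness and the nesting of the sets $K$ give

$$\|CF^{-ld}(I-A^{-g})x\|\le c\eta\qquad(0\le l<n).$$

By (F), these linear maps have common kernel $\mathcal U$. There are finitely many pairs $(g,d)$, so $\|(I-\Pi)x\|\le c_1\eta$ for a suitable $c_1$. This proves the induction hypothesis for the next stage.

**Length of a stage.** Suppose that a linear functional has range of length $w$ on a convex body in $\mathbb R^n$. Its density under the uniform law is then at most $n/w$. Indeed, the body contains the two cones joining any section to points where the functional is extremal.

Hence the margin adds at most $Q^{-2}$ to the retained volume fraction. Without the margin, that fraction is

$$\binom{q-1}{p-1}\Big/\binom qp\qquad\text{or}\qquad\binom{q-1}{p}\Big/\binom qp,$$

and both are at least $1/Q$. These fractions telescope. A complete round within a stage therefore multiplies the volume by at most

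$$(1+1/Q)^Q\Big/\binom QP\le e^{-\beta Q}.$$

On the real generalized eigenspace of $A$ belonging to $\lambda$, we have $\|F^l\|\le cI^n\max\{1,|\lambda|\}^{mI}$ for $0\le l\le I$. Thus

$$\operatorname{vol}E_I\ge c\,\eta^nI^{-n^2}e^{-ImH_A}.$$

By (C.1), the number $I_a$ of active steps among the first $I$ satisfies

$$\beta(I_a-2Q)\le ImH_A+n^2\ln I+n\ln(\varrho/\eta)+c.$$

At most $I/G+1$ steps are closed. So, once $I$ exceeds a bound depending only on $\varrho/\eta$, at least $\mu I/(2G)$ quiet steps share one age.

Szemerédi's theorem [18] gives a $W$ such that every subset of $W$ consecutive integers with density at least $\mu/(4G)$ contains an $n$-term arithmetic progression. For $I\ge W$, cover the $I$ steps by at most $2I/W$ intervals of length $W$. One of them has the required density, so the stage must end.

Thus the first stage ends by some step $N_\eta$. Later stages have $\varrho/\eta=c_1$, so their lengths are bounded independently of $\eta$. At step $N\ge N_\eta$, output $F^{N-j}$ times the latest centre, which was set at step $j$. Its error modulo $\mathcal U$ is at most $\|F^{N-j}\|c_1\eta\le c_0\eta$. ∎

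## Appendix D: Proof of Lemma 3

Fix $\varepsilon_1=\min\{a_1/2,\ \eta/(2a)\}$. The game has finitely many histories of length $N$. Hence the test thresholds, the search thresholds and $\|\hat\theta\|$ are at most $c\alpha$ in modulus. By (4), $\|\Delta\|\le c(\|\theta\|+\omega)$.

For small $\varepsilon_0$, all thresholds are therefore admissible, $\|\hat\theta\|\le1/2$, and Lemma 1 applies. Also $\chi\le\varepsilon_1\|\theta\|+\omega$. Each probe thus compares its threshold with its noise-free functional, up to an error of at most

$$\varepsilon_1\|\theta\|+2\omega.\tag{D.1}$$

**Part i).** In case (a), the search sends packets only at closed steps and for positive answers. The block sends at most $k_0+N/G+r'N+c_0\le r\ell$ packets. In case (b), $r=1$.

**Part ii).** By (5) and (D.1),

$$\text{pass}\ \Rightarrow\ \|\theta\|\le a(\alpha+\omega),\qquad\text{fail}\ \Rightarrow\ \alpha\le a(\|\theta\|+\omega).\tag{D.2}$$

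By (6), $\|\theta^+\|\le c_2(\|\theta\|+\alpha)+\omega$ for some $c_2\ge1$. Set

$$c_3=c_2(1+2a),\qquad\Lambda=8c_3^2,\qquad M=16a^2\Lambda.$$

*The test passes and $\omega\le\eta\alpha$.* Then $\|\theta\|\le2a\alpha$, so $\|\vartheta\|\le1$. The error (D.1) is at most $3\eta\alpha\le\eta a'\alpha$, so the answers are $\eta$-accurate. Lemma 2 gives

$$\|\theta^+\|\le c_0\eta a'\alpha+\eta\alpha\le\frac{\alpha}{8a}\le\frac{\alpha^+}{2a}.$$

Hence $V^+=\alpha^+\le\alpha/4+\alpha_0$.

*The test fails and $\|\theta\|>\alpha/(2a)$.* Then $\alpha\le4a^2\|\theta\|^2/\alpha$ and $\|\theta^+\|\le c_3\|\theta\|+\omega$. Therefore

$$V^+\le\Big(4a^2\Lambda+\frac{2Mc_3^2}{\Lambda}\Big)\frac{\|\theta\|^2}{\alpha}+\frac{c\,\omega^2}{\alpha_0}\le\frac V2+\frac{c\,\omega^2}{\alpha_0}.$$

*All other cases.* Here (D.2) gives $\alpha+\|\theta\|\le c\omega$. Thus $\|\theta^+\|\le c\omega$ and $\alpha_0\le\alpha^+\le\Lambda\alpha\le c\omega^2/\alpha_0$. It follows that $V^+\le c\omega^2/\alpha_0$.

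**Part iii).** For a dithered probe, put $q=\varsigma\nu^T\Delta+\chi$, so that $|q|\le2\|\Delta\|\le1/2$. The reference time is $k-1$, so $\Delta$ does not depend on the block's dither. Since

$$\int_{-1/2}^{1/2}\big(\mathbf 1[t<q]-\mathbf 1[t<0]\big)\,dt=q,$$

averaging $Y$ over $t$ gives $\nu^T\Delta+\varsigma\chi$. Averaging over $\varsigma$ leaves $\nu^T\Delta$. By (4), this proves the statement about the mean.

The normalizing factor of $\varphi$ is at least $1/2$, and $Y\ne0$ requires $|t|\le|q|$. Hence $|Y|\le2(\sigma+|q|)^2/\sigma$, which bounds $\theta^*$. ∎

## Appendix E: Proof of Theorem 2

Keep $\delta=1$, and index the blocks by $j\ge0$. The $\omega_j$ are independent and identically distributed. Each is $\sigma$ times a fixed seminorm of a standard Gaussian vector, so

$$\mathbb P(\omega_j>t)\le ce^{-c't^2/\sigma^2}.$$

Let $\Omega_j$ be the event that $\omega_0,\dots,\omega_j\le\bar\omega$. Choose the parameters as follows.

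- In part i), take $\alpha_0=\bar\omega$ to be a small constant.
- In part ii), take $\alpha_0=\sigma$ and $\bar\omega=\sigma^{7/8}$, with $\sigma$ small.

In both cases $2\alpha_0+2c\bar\omega^2/\alpha_0+\bar\omega\le\varepsilon_0$, with $c$ from Lemma 3. Since $V_0=\alpha_0$, induction shows that Lemma 3 applies to blocks $0,\dots,j$ on $\Omega_j$, and that

$$V_j\le2\alpha_0+\frac c{\alpha_0}\sum_{i<j}2^{-(j-1-i)}\omega_i^2.\tag{E.1}$$

The correction in Step 4 then has norm at most 1. In part i), this holds because $\Pi=0$. In part ii), $V_j\le c\sigma^{3/4}$, and so $\|\theta^*\|\le c\sigma^{1/2}$.

The first slow probe of a block brings the model state into a fixed bounded set, whatever its starting value. The rest of the block has fixed length and bounded commands. Together with the bound on the correction, this bounds all model states by one constant. By (3), there is $R_0$ such that, on $\Omega_j$,

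$$\|x(k)\|\le R_0/2+\|\Pi e_j\|\quad\text{throughout block }j.\tag{E.2}$$

By Lemma 3 i), the packet budget holds with $b_0=\ell$.

**Part i).** Here $\Pi=0$, so the system survives until the first block with $\omega_j>\bar\omega$. The waiting time for that block is geometric, with mean at least $ce^{c'/\sigma^2}$. This proves the claim for small $\sigma$.

**Part ii).** Put $X_j=\Pi(e_{j+1}-e_j)\mathbf 1_{\Omega_j}$. Condition on the earlier blocks and average over the dither. By (6) and Lemma 3 iii), the result is $\mathbf 1_{\Omega_j}$ times a linear function of the block's noise. The event $\{\omega_j\le\bar\omega\}$ is unchanged when that noise changes sign. Hence the $X_j$ are martingale differences.

By (E.1) and Minkowski's inequality, $\mathbb E[V_j^4\mathbf 1_{\Omega_j}]\le c\sigma^4$. Moreover,

$$\|X_j\|\le c\,\mathbf 1_{\Omega_j}(\sigma+V_j+\omega_j)^2/\sigma.$$

Thus $\mathbb E\|X_j\|^2\le c_4\sigma^2$ for a constant $c_4$. With $J=\lfloor R^2/(16c_4\sigma^2)\rfloor$, Doob's inequality gives

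$$\mathbb P\Big(\max_{j\le J}\Big\|\sum_{i<j}X_i\Big\|>R/2\Big)\le\frac14.$$

For small $\sigma$, also $\mathbb P(\Omega_J^c)\le c(J+1)e^{-c'\sigma^{-1/4}}\le1/4$.

On $\Omega_J$ we have $\Pi e_j=\sum_{i<j}X_i$ for $j\le J$. By (E.2), $T>J\ell$ with probability at least $1/2$. Therefore $\mathbb E[T]\ge cR^2/\sigma^2$.

Replacing $(\sigma,R)$ by $(\sigma/\sqrt\delta,\,R/\sqrt\delta)$ gives both statements for general $\delta$. ∎

## References

[1] D. Du, C. Zhang, X. Li, M. Fei, and H. Zhou, "Attack detection for networked control systems using event-triggered dynamic watermarking," arXiv:2205.00625, 2022.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. Allerton Conf.*, 2009.

[3] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[4] M. Porter, P. Hespanhol, A. Aswani, M. Johnson-Roberson, and R. Vasudevan, "Detecting generalized replay attacks via time-varying dynamic watermarking," arXiv:1909.08111.

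[5] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Sensor switching control under attacks detectable by finite sample dynamic watermarking tests," arXiv:1909.00014.

[6] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, no. 6, 2014.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, no. 2, 2004.

[8] V. Kostina, Y. Peres, G. Ranade, and M. Sellke, "Exact minimum number of bits to stabilize a linear system," arXiv:1807.07686.

[9] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Control*, vol. 62, no. 5, 2017.

[10] E. Kofman and J. H. Braslavsky, "Level crossing sampling in feedback stabilization under data-rate constraints," in *Proc. IEEE CDC*, 2006.

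[11] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[12] M. J. Khojasteh, M. Franceschetti, and G. Ranade, "Stabilizing a linear system using phone calls when time is information," arXiv:1804.00351.

[13] L. Y. Wang, J.-F. Zhang, and G. G. Yin, "System identification using binary sensors," *IEEE Trans. Autom. Control*, vol. 48, no. 11, 2003.

[14] I. Lobel, R. Paes Leme, and A. Vladu, "Multidimensional binary search for contextual decision-making," *Oper. Res.*, vol. 66, no. 5, 2018.

[15] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inf. Theory*, vol. 19, no. 1, 1973.

[16] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, no. 7, 2000.

[17] M. Rudelson and R. Vershynin, "Small ball probabilities for linear images of high-dimensional distributions," *Int. Math. Res. Not.*, 2015.

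[18] E. Szemerédi, "On sets of integers containing no $k$ elements in arithmetic progression," *Acta Arith.*, vol. 27, 1975.
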